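# A Short Proof of Cluster Robust Convergence Estimates for Preconditioned Gradient Subspace Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ovtchinnikov proved that, for symmetric positive definite eigenvalue problems, each step of a preconditioned gradient subspace iteration with Rayleigh–Ritz extraction reduces the total error in a group of Ritz values by a factor that does not involve the distances inside the group. The Ritz values are assumed to have entered the spectral gaps that delimit the group and the iterated block. This paper gives a short self-contained proof of his theorem. The error is bounded from above, and the progress made in one step from below, by the same quadratic function of the residuals. The proof yields explicit constants and removes the two smallness conditions that the original theorem imposes on groups of internal eigenvalues.

## 1 Introduction

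We consider the computation of several smallest eigenvalues of

$$Lu=\lambda Mu, \tag{1}$$

where $L$ and $M$ are symmetric positive definite operators in a Euclidean space of dimension $N$. For large $N$ a common choice is to iterate a subspace, enlarging it by preconditioned residuals and applying the Rayleigh–Ritz method. In practice the convergence of such methods does not suffer when some of the wanted eigenvalues nearly coincide. An estimate that reflects this property is called *cluster robust*.

Ovtchinnikov [10] obtained recursive estimates in which the distances inside a cluster appear neither in the hypotheses nor in the conclusion. His main result, Theorem 3 of [10], treats the sum of the errors over a group of consecutive internal eigenvalues. Its proof occupies an appendix of 33 lemmas.

Our aim is to prove that theorem briefly. We introduce a quantity $\Delta$, the total energy of the solutions of certain positive definite linear systems whose right-hand sides are the residuals. We then show two things, each up to a factor that tends to 1 as the iterated subspace approaches the invariant one:

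- the total error in the group is at most $\Delta$;
- one step removes at least $(1-q^2)\Delta$ of it, where $q$ bounds the steepest descent factor for those systems.

Both inequalities are non-asymptotic. They need only spectral bounds for the preconditioner and the assumption that the Ritz values have entered the gaps at the ends of the group. The proofs use the minimax principle and elementary matrix algebra, and are given in full in the appendix.

## 2 Preconditioned gradient methods

Let $\lambda(u)=(Lu,u)/(Mu,u)$ and $r(u)=Lu-\lambda(u)Mu$. A preconditioned gradient method for the smallest eigenvalue $\lambda_0$ has the form $u^{i+1}=u^i-\tau_iKr(u^i)$, where $K$ is symmetric and

$$aL^{-1}\le K\le bL^{-1},\qquad 0<a\le b. \tag{2}$$

Samokish [14] showed that, with locally optimal $\tau_i$, the asymptotic convergence factor is bounded by that of preconditioned steepest descent for the linear system with the operator $L-\lambda_0M$. A sharp non-asymptotic estimate for a fixed step is given by Knyazev and Neymeyr [7]. In both results the rate depends on the gap between neighbouring eigenvalues. The comparison with a linear system also underlies the proof below.

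## 3 Preconditioned gradient subspace iterations

As in [10], we work with the inverse eigenvalues $\mu_j=1/\lambda_j$, ordered as $\mu_0\ge\mu_1\ge\dots\ge\mu_{N-1}>0$, with eigenvectors $u_j$. Let $\mu_j^i$ and $u_j^i$, $0\le j<n$, be the Ritz values and vectors of $Mu=\mu Lu$ in an $n$-dimensional subspace $\mathcal I^i$, ordered in the same way. One step consists in choosing any subspace

$$\mathcal X^i\supset\mathcal I^i+\operatorname{span}\{Kr(u_j^i)\}_{j=0,n-1} \tag{3}$$

and taking for $\mathcal I^{i+1}$ the span of the first $n$ Ritz vectors in $\mathcal X^i$. This covers block preconditioned steepest descent and the LOBPCG method [6]. By the minimax principle,

$$\mu_j^i\le\mu_j^{i+1}\le\mu_j. \tag{4}$$

For a related block iteration, Bramble, Pasciak and Knyazev [1] obtained a cluster robust asymptotic rate, under a condition on the initial subspace that depends on the distances inside clusters. Neymeyr's estimates [9] need no such condition, but their rate depends on these distances. Sums of eigenvalue errors were used by Ovtchinnikov and Xanthis [13], and then in [10] for the scheme (3). Zhou and Neymeyr [16, 17] later obtained cluster robust estimates for individual Ritz values. Those have a different form, and we know of no derivation of the estimate for sums from them.

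The subject of [10] is continued in the journal papers [11, 12]. We have not had access to their texts, so all numbering and all comparisons below refer to [10].

## 4 Convergence estimates

Fix $0\le l<k\le m\le n$ with $m<N$, and put

$$e^i=\sum_{j=l}^{k-1}(\mu_j-\mu_j^i),\qquad 
\delta_i=\frac1{\mu_0}\min\{\mu_{k-1}^i-\mu_k,\ \mu_{l-1}^i-\mu_l\},\qquad
\alpha_{k,m}^i=\frac{\mu_{k-1}^i}{\mu_{k-1}^i-\mu_m}.$$

The second entry of the minimum is omitted if $l=0$. Let $\theta_{i,m}$ be the gap, that is, the sine of the largest angle in the scalar product $(L\cdot,\cdot)$, between $\operatorname{span}\{u_j^i\}_{j=0,m-1}$ and $\operatorname{span}\{u_j\}_{j=0,m-1}$. If these spans are not uniquely determined, any choice will do.

We begin with the estimate in the form in which it is proved.

**Theorem 1.** *If $K$ satisfies (2) and $\delta_i>0$, then for the scheme (3)*

$$e^{i+1}\le\frac{\hat q_i^2+\hat\epsilon_i}{1+\hat\epsilon_i}\,e^i, \tag{5}$$

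*where*

$$\hat q_i=\frac{\hat\kappa_i-1}{\hat\kappa_i+1},\qquad \hat\kappa_i=\alpha_{k,m}^i\frac ba,\qquad 1+\hat\epsilon_i=(1+3\eta_i)(1+6\eta_i),\qquad \eta_i=\frac{\theta_{i,m}^2}{\delta_i^3}.$$

*Proof.* Normalize the problem as in §A.1 and define $\Delta$ by (11). Lemmas 3 and 5 give

$$e^i\le(1+3\eta_i)\Delta,\qquad e^i-e^{i+1}\ge\frac{1-\hat q_i^2}{1+6\eta_i}\,\Delta.$$

Eliminating $\Delta$ gives (5). □

To state the result of [10] we need its remaining notation. Let $t_{i,m}=\theta_{i,m}(1-\theta_{i,m}^2)^{-1/2}$, and let $t_{i,l,k}$ be the corresponding tangent for $\operatorname{span}\{u_j^i\}_{j=l,k-1}$ and $\operatorname{span}\{u_j\}_{j=l,k-1}$. With the Ritz vectors normalized by $(Mu_j^i,u_j^i)=1$, put

$$\rho_{i,k}=\sum_{j=0}^{k-1}\frac{\|(\mu_j^iL-M)u_j^i\|_{L^{-1}}^2}{\mu_j^i},\qquad \alpha_k^i=\alpha_{k,k}^i,\qquad \beta_l^i=\frac{\mu_l}{\mu_{l-1}^i-\mu_l},\qquad\beta_0^i=0.$$

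**Theorem 2.** *Let $K$ satisfy (2). Suppose that for some $i_0$ we have $\mu_{m-1}^{i_0}>\mu_m$, $\mu_{k-1}^{i_0}>\mu_k$ and, if $l>0$, $\mu_{l-1}^{i_0}>\mu_l$. Then, for the scheme (3), $\mu_j^i\to\mu_j$ for $j<m$, and for all $i\ge i_0$*

$$\sum_{j=l}^{k-1}(\mu_j-\mu_j^{i+1})\le\frac{q_i^2+\epsilon_i}{1+\epsilon_i}\sum_{j=l}^{k-1}(\mu_j-\mu_j^i), \tag{6}$$

*where*

$$q_i=\frac{\kappa_i-1}{\kappa_i+1},\qquad\kappa_i=(1+t_{i,m}^2)^2\alpha_{k,m}^i\frac ba,$$

$$\epsilon_i=2\frac ba(1+\rho_{i,k})\left(a_i\rho_{i,k}+b_it_{i,m}^2+c_it_{i,l,k}^2\right), \tag{7}$$

$$a_i=b_i=c_i=27\left(\frac{\mu_0}{\mu_l}\cdot\frac{\mu_l}{\mu_k}\,(\alpha_k^i+\beta_l^i)\right)^6. \tag{8}$$

*The estimate remains true if (7) is replaced by any $\epsilon_i\ge b_it_{i,m}^2$.*

*Proof.* By (4) the hypotheses persist for $i\ge i_0$, so $0<\delta_i\le1$. The two tangents are finite by Lemma 2, applied to the pairs of indices $(l,k)$ and $(0,m)$. Since $\mu_{k-1}^i>\mu_k$ and $\mu_l\ge\mu_k$, we have $\delta_i^{-1}\le(\mu_0/\mu_k)(\alpha_k^i+\beta_l^i)$. Hence

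$$\hat\epsilon_i=9\eta_i+18\eta_i^2\le27\delta_i^{-6}\theta_{i,m}^2\le b_it_{i,m}^2\le\epsilon_i.$$

Also $\hat q_i\le q_i<1$. The expression $1-(1-q^2)/(1+\epsilon)$ increases with $q$ and with $\epsilon$, so (5) implies (6).

For the convergence, apply Theorem 1 with $(l,k)=(0,m)$. By (4), $\delta_i$ does not decrease and $\hat\kappa_i$ does not increase. As $\theta_{i,m}\le1$, the factors in (5) stay below a constant less than 1. □

For $0<l<k<m$ this is Theorem 3 of [10]. That theorem asserts (6) and (7) with unspecified coefficients $a_i,b_i,c_i$ depending continuously and monotonically on a list of parameters. The list includes the four parameters in (8). It also assumes two upper bounds on $\sum_{j<l}(\mu_j-\mu_j^{i_0})$, namely conditions (20) and (21) of [10], which we do not need. The case $l=0$, with the factor 2 deleted from (7), gives Theorem 1 (for $k=m$) and Theorem 2 (for $k<m$) of [10].

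**Remark 1.** Under the hypotheses of Theorem 2, $\theta_{i,m}\to0$. Indeed, in the notation of §A.1,

$$\sum_{j<m}(\mu_j-\tilde\mu_j)=\operatorname{Tr}(\pi M\bar P)-\operatorname{Tr}(\bar\pi MP)\ge(\mu_{m-1}-\mu_m)\|\bar\pi P\|_F^2\ge(\mu_{m-1}-\mu_m)\theta^2.$$

Thus (5) recovers the asymptotic factor of [10]:

$$\limsup_{i\to\infty}\,(e^i)^{1/i}\le\left(\frac{1-\xi}{1+\xi}\right)^2,\qquad\xi=\frac ab\left(1-\frac{\mu_m}{\mu_{k-1}}\right).$$

**Remark 2.** The estimate (6) also holds under the weaker condition of [10, Remark 2], which in the notation of §A.1 reads $a\bar\pi\le K\le bI$. The operator $K'=\bar PK\bar P+bP$ satisfies $a(1-\theta^2)I\le K'\le bI$, and $K's_j=\bar PKs_j\in\mathcal X$. Using $K'$ in Lemma 5 multiplies $\hat\kappa_i$ by $1+t_{i,m}^2$, and the result is still at most $\kappa_i$.

The quantity $\hat\epsilon_i$ depends on one angle and one relative gap. It does not involve $b/a$, the size of the group, or any distance inside the group. We have not optimized the power of $\delta_i$, and we do not claim that $\hat\epsilon_i$ is smaller in every instance than the value that could be assembled from the lemmas of [10].

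Let us now compare the two proofs. We take from [10] the use of sums and the operators $H_j$ of §A.1. The argument there follows corrected Ritz vectors one at a time and compares the Rayleigh quotients of their spectral projections. It returns to Ritz values through trace expansions and block perturbation bounds. A second family of corrected vectors is then needed to absorb the remainders. Three devices replace this work.

1. An exact trace identity relates the error to the residuals (Lemma 3). No spectral projection of a corrected vector onto the cluster is needed.
2. Completing a square separates the group from the preceding Ritz vectors (Lemma 4). This requires no smallness, which is why conditions (20) and (21) of [10] disappear.
3. The remainders are quadratic in the correction, so they are absorbed by damping it (Lemma 5). One family of corrections serves both near the solution and far from it.

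Several ingredients have precedents. Lemma 2 is a crude form of a bound that [10] quotes from Knyazev [5], with a reference to Weinberger [15]. Lemma 3 is a cluster robust residual bound of the kind studied by Ovtchinnikov [12]; see also [2, 4]. The bounds for $E$ and $Z$ below follow Davis and Kahan [3]. Completing the square is the Schur complement technique familiar from quadratic residual bounds [8].

## A Proofs

### A.1 Notation

Replace $u$ by $L^{1/2}u$, $M$ by $\mu_0^{-1}L^{-1/2}ML^{-1/2}$, and $K$ by $L^{1/2}KL^{1/2}$. This preserves the scheme (3) and the parameters in (5), and divides all $\mu_j$ and $\mu_j^i$ by $\mu_0$. We may therefore assume that

$$L=I,\qquad0<M\le I,\qquad\mu_0=1,\qquad aI\le K\le bI.$$

Fix $i$ with $\delta_i>0$, and write $\mathcal X,\delta,\theta,\eta,\hat\kappa,\hat q$ without the index. Note that $\delta\le1$. Put $\tilde\mu_j=\mu_j^i$, $\tilde\mu_j'=\mu_j^{i+1}$ and $J=\{l,\dots,k-1\}$.

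Take the eigenvectors $u_j$ orthonormal, and let $x_j$ be the orthonormalized Ritz vectors $u_j^i$. The residuals $s_j=Mx_j-\tilde\mu_jx_j$ are orthogonal to $\mathcal I^i$, and $Ks_j\in\mathcal X$. We use the following matrices:

- $U$, $X$ and $S$ have the columns $u_j$, $x_j$ and $s_j$ with $j\in J$;
- $X_-$ and $S_-$ have the columns $x_j$ and $s_j$ with $j<l$, and terms containing them vanish if $l=0$;
- $\Lambda=\operatorname{Diag}\{\mu_j\}_{j\in J}$ and $\tilde\Lambda=\operatorname{Diag}\{\tilde\mu_j\}_{j\in J}$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Let $P$ and $\pi$ be the orthogonal projections onto $\operatorname{span}\{x_j\}_{j<m}$ and $\operatorname{span}\{u_j\}_{j<m}$, and put $\bar P=I-P$, $\bar\pi=I-\pi$. Then $\theta=\|P-\pi\|$, so $\|\pi\bar P\|\le\theta$ and $\|\bar\pi P\|\le\theta$.

For $j\in J$, the definition of $\delta$ and (4) give

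$$\tilde\mu_j-\mu_p\ge\delta\quad(p\ge k),\qquad\mu_p-\tilde\mu_j\ge\tilde\mu_{l-1}-\mu_l\ge\delta\quad(p<l). \tag{9}$$

The operators $H_j=\tilde\mu_jI-M\bar\pi$, $j\in J$, therefore satisfy

$$\delta I\le(\tilde\mu_j-\mu_m)I\le H_j\le\tilde\mu_jI\le I. \tag{10}$$

We define

$$\Delta=\sum_{j\in J}(H_j^{-1}s_j,s_j), \tag{11}$$

so that $\|S\|_F^2\le\Delta$ by (10).

### A.2 Auxiliary results for the Rayleigh–Ritz approximation

**Lemma 1.** $\|S\|\le\theta$ *and* $\|S_-\|\le\theta$.

*Proof.* We have $S=\bar PMPX$ and $S_-=\bar PMPX_-$. The operator $M_0=M-\frac12I$ commutes with $\pi$ and has norm at most $\frac12$. Hence $\bar PMP=\bar P\pi M_0P+\bar PM_0\bar\pi P$ has norm at most $\theta$. □

**Lemma 2.** *The matrix $C=U^TX$ is invertible, and $\|C^{-1}\|\le2/\delta$.*

*Proof.* Let $x$ be a unit vector in the range of $X$, and put $\gamma=\|U^Tx\|\le1$. We must show that $\gamma\ge\delta/2$.

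By counting dimensions, there is a unit vector $y=v+cx$, with $v$ in the range of $X_-$, that is orthogonal to $u_0,\dots,u_{l-1}$. Put $\omega=\mu_l-\mu_k\in(0,1]$. The vectors $v$ and $x$ are both orthogonal and $M$-orthogonal, so $\|v\|^2+c^2=1$ and

$$((M-\mu_kI)y,y)\ge(\omega+\delta)\|v\|^2+\delta c^2=\omega\|v\|^2+\delta.$$

Expanding $y$ in eigenvectors gives

$$((M-\mu_kI)y,y)\le\omega\|U^Ty\|^2\le\omega(\|v\|+|c|\gamma)^2.$$

Thus $\delta\le2\|v\||c|\gamma+c^2\gamma^2\le2\gamma$. □

**Lemma 3.** $\displaystyle\sum_{j\in J}(\mu_j-\tilde\mu_j)\le(1+3\eta)\Delta$.

*Proof.* Put $E=X-UC=(I-UU^T)X$. Then $E^TE=I-C^TC$, whence $C^{-1}=C^T+E^TEC^{-1}$. Further, $U^TS=\Lambda C-C\tilde\Lambda$, and $C^TU^TS=-E^TS$ because $X^TS=0$. This gives the identity

$$\operatorname{Tr}(\Lambda-\tilde\Lambda)=\operatorname{Tr}(C^{-1}U^TS)=-\operatorname{Tr}(E^TS)+\operatorname{Tr}(E^TE\,C^{-1}U^TS). \tag{12}$$

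Since $(u_p,s_j)=(\mu_p-\tilde\mu_j)(u_p,x_j)$, we have

$$-\operatorname{Tr}(E^TS)=\sum_{j\in J}\sum_{p\notin J}\frac{(u_p,s_j)^2}{\tilde\mu_j-\mu_p},\qquad\|E\|_F^2=\sum_{j\in J}\sum_{p\notin J}\frac{(u_p,s_j)^2}{(\tilde\mu_j-\mu_p)^2}\le\frac\Delta{\delta^2},$$

where the last inequality uses (9).

In the first double sum, the terms with $p<l$ are nonpositive, and those with $p\ge m$ add up to at most $\Delta$. Those with $k\le p<m$ add up to at most $\|\pi S\|_F^2/\delta\le\theta^2\Delta/\delta\le\eta\Delta$, because $\pi S=\pi\bar PS$.

By Lemma 1, $\|U^TS\|\le\|\pi\bar PS\|\le\theta^2$. By Lemma 2, the last term in (12) is then at most $\|E\|_F^2\|C^{-1}\|\theta^2\le2\eta\Delta$. □

### A.3 Auxiliary results for gradient type eigensolvers

**Lemma 4.** *Let $W$ have columns $w_j\in\mathcal X$, $j\in J$, with $PW=0$ and $\|W\|\le\theta/\delta$. Then*

$$\sum_{j\in J}(\tilde\mu_j'-\tilde\mu_j)\ge\sum_{j\in J}\Big[2(s_j,w_j)-((\tilde\mu_jI-M)w_j,w_j)\Big]-\frac{5\theta^2}{\delta^2}\|W\|_F^2.$$

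*Proof.* Put $\hat M=M-2\delta^{-1}S_-S_-^T$. For $y=X_-c+v$ with $X_-^Tv=0$,

$$(My,y)\ge(\mu_l+\delta)\|c\|^2+2(c,S_-^Tv)+(Mv,v)\ge\left(\mu_l+\frac\delta2\right)\|c\|^2+(\hat Mv,v). \tag{13}$$

The columns of $Y=X+W$ lie in $\mathcal X$ and are orthogonal to those of $X_-$. Moreover, $Y^TY=I+Q$ with $Q=W^TW$. Let $\nu_l\ge\dots\ge\nu_{k-1}$ be the Ritz values of $\hat M$ in the range of $Y$.

For $j\in J$, the columns of $X_-$ and the first $j-l+1$ of the corresponding Ritz vectors span a subspace of $\mathcal X$ of dimension $j+1$. By (13) and the minimax principle, $\tilde\mu_j'\ge\min\{\mu_l+\delta/2,\ \nu_j\}$. But $\tilde\mu_j'\le\mu_l$, and therefore $\tilde\mu_j'\ge\nu_j$.

It remains to estimate $\sum_j\nu_j$. Since $S_-^TX=0$ and $X^TMW=S^TW$,

$$Y^T\hat MY=\tilde\Lambda+F,\qquad F=S^TW+W^TS+W^T\hat MW.$$

By Lemma 1 and $\hat M\le I$, we have $F\le3\theta^2\delta^{-2}I$. Write $(I+Q)^{-1}=I-Q'$, where $0\le Q'\le Q$. Then

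$$\sum_{j\in J}\nu_j=\operatorname{Tr}\big((I-Q')(\tilde\Lambda+F)\big)\ge\operatorname{Tr}\tilde\Lambda+\operatorname{Tr}F-\operatorname{Tr}(Q\tilde\Lambda)-\frac{3\theta^2}{\delta^2}\|W\|_F^2.$$

Finally,

$$\operatorname{Tr}F-\operatorname{Tr}(Q\tilde\Lambda)=\sum_{j\in J}\Big[2(s_j,w_j)-((\tilde\mu_jI-M)w_j,w_j)\Big]-\frac2\delta\|S_-^TW\|_F^2,$$

and $\|S_-^TW\|_F\le\theta\|W\|_F$ by Lemma 1. As $\delta\le1$, the result follows. □

**Lemma 5.** $\displaystyle\sum_{j\in J}(\tilde\mu_j'-\tilde\mu_j)\ge\frac{1-\hat q^2}{1+6\eta}\,\Delta$.

*Proof.* For $j\in J$, let $z_j\in\mathcal X$ be the Galerkin solution of $H_jz=s_j$, that is, $H_jz_j-s_j\perp\mathcal X$. Let $Z$ have the columns $z_j$, and put

$$d=\sum_{j\in J}(s_j,z_j)=\sum_{j\in J}(H_jz_j,z_j).$$

We first apply the classical steepest descent bound. In the scalar product $(H_j\cdot,\cdot)$, the vector $z_j$ is the orthogonal projection of $h_j=H_j^{-1}s_j$ onto $\mathcal X$, and the operator $KH_j$ is self-adjoint. By (10) its spectrum lies in $[a(\tilde\mu_j-\mu_m),\,b\tilde\mu_j]$, and the ratio of these endpoints is at most $\hat\kappa$. Let $\tau_j$ be the reciprocal of the midpoint of this interval. Since $KH_jh_j=Ks_j\in\mathcal X$,

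$$\|h_j\|_{H_j}^2-\|z_j\|_{H_j}^2=\|h_j-z_j\|_{H_j}^2\le\|(I-\tau_jKH_j)h_j\|_{H_j}^2\le\hat q^2\|h_j\|_{H_j}^2.$$

Summing over $j$ gives

$$d\ge(1-\hat q^2)\Delta. \tag{14}$$

Next we bound $Z$. The Galerkin equations read $Z\tilde\Lambda=P_{\mathcal X}(S+M\bar\pi Z)$, where $P_{\mathcal X}$ is the orthogonal projection onto $\mathcal X$. By Lemma 1, $\tilde\mu_{k-1}\|Z\|\le\theta+\mu_m\|Z\|$. Together with (10), this yields

$$\|Z\|\le\theta/\delta,\qquad\|Z\|_F^2\le d/\delta. \tag{15}$$

We also need the effect of the projection $\bar P$. For any $z$ put $y=Pz$. Since $M\ge M\bar\pi\ge0$ and $\|M\bar\pi y\|\le\tilde\mu_j\theta\|y\|$,

$$
\begin{aligned}
((\tilde\mu_jI-M)\bar Pz,\bar Pz)&\le\tilde\mu_j(\|z\|^2-\|y\|^2)-(M\bar\pi(z-y),z-y)\\
&\le(H_jz,z)+\tilde\mu_j\big(2\theta\|y\|\|z\|-\|y\|^2\big)\\
&\le(H_jz,z)+\theta^2\|z\|^2.
\end{aligned} \tag{16}
$$

Now take $W=\sigma\bar PZ$ with $0<\sigma\le1$. Its columns lie in $\mathcal X$, because $\mathcal X$ contains the range of $P$, and $(s_j,w_j)=\sigma(s_j,z_j)$. By (15), Lemma 4 applies. With (16) and (15) it gives

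$$\sum_{j\in J}(\tilde\mu_j'-\tilde\mu_j)\ge2\sigma d-\sigma^2\left(d+\frac{6\theta^2}{\delta^2}\|Z\|_F^2\right)\ge\big(2\sigma-(1+6\eta)\sigma^2\big)d.$$

Choose $\sigma=1/(1+6\eta)$ and use (14). □

## References

[1] J. H. Bramble, J. E. Pasciak and A. V. Knyazev. A subspace preconditioning algorithm for eigenvector/eigenvalue computation. *Adv. Comput. Math.*, **6**:159–189, 1996.

[2] E. Cancès, G. Dusson, Y. Maday, B. Stamm and M. Vohralík. Guaranteed a posteriori bounds for eigenvalues and eigenvectors: multiplicities and clusters. *Math. Comp.*, **89**:2563–2611, 2020.

[3] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, **7**:1–46, 1970.

[4] I.-B. Haas and Y. Nakatsukasa. Sharp error bounds for approximate eigenvalues and singular values from subspace methods. arXiv:2506.01207, 2025.

[5] A. V. Knyazev. Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem. *Soviet J. Numer. Anal. Math. Modelling*, **2**:371–396, 1987.

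[6] A. V. Knyazev. Toward the optimal preconditioned eigensolver: locally optimal block preconditioned conjugate gradient method. *SIAM J. Sci. Comput.*, **23**:517–541, 2001.

[7] A. V. Knyazev and K. Neymeyr. A geometric theory for preconditioned inverse iteration. III: A short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra Appl.*, **358**:95–114, 2003.

[8] R. Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, **19**:541–550, 1998.

[9] K. Neymeyr. A geometric theory for preconditioned inverse iteration applied to a subspace. *Math. Comp.*, **71**:197–216, 2002.

[10] E. Ovtchinnikov. Convergence estimates for preconditioned gradient subspace iteration eigensolvers. Preprint 1244, Department of Mathematics, Universiteit Utrecht, 2002.

[11] E. Ovtchinnikov. Cluster robustness of preconditioned gradient subspace iteration eigensolvers. *Linear Algebra Appl.*, **415**:140–166, 2006.

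[12] E. Ovtchinnikov. Cluster robust error estimates for the Rayleigh–Ritz approximation II: Estimates for eigenvalues. *Linear Algebra Appl.*, **415**:188–209, 2006.

[13] E. E. Ovtchinnikov and L. S. Xanthis. Successive eigenvalue relaxation: a new method for generalized eigenvalue problems and convergence estimates. *Proc. R. Soc. Lond. A*, **457**:441–451, 2001.

[14] B. Samokish. The steepest descent method for an eigenvalue problem with semi-bounded operators. *Izv. Vyssh. Uchebn. Zaved. Mat.*, **5**:105–114, 1958.

[15] H. F. Weinberger. *Variational Methods for Eigenvalue Approximation*. SIAM, Philadelphia, 1974.

[16] M. Zhou and K. Neymeyr. Cluster robust estimates for block gradient-type eigensolvers. *Math. Comp.*, **88**:2737–2765, 2019.

[17] M. Zhou and K. Neymeyr. Convergence rates of individual Ritz values in block preconditioned gradient-type eigensolvers. *Electron. Trans. Numer. Anal.*, **58**:597–620, 2023.
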